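# Bounding Low-rank Linearized SVM without Perturbation Theory: A Norm Comparison Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank linearization replaces a kernel SVM by a linear SVM on $k$ features. Zhang, Lan, Wang and Moerchen (2012) bounded the gap between the weights learned from the optimal and the Nyström features by combining four perturbation results. We obtain their bound in a few lines with none of those results. The statement needs one correction. Its constant must be the weight of the *averaged* hinge loss, and with that reading we prove the bound divided by $nk$, where $n$ is the sample size. With the weight of the *summed* loss, as printed, the statement is false. It holds after multiplication by $n/k$, and a factor of order $n$ is necessary. A second short argument gives a bound that, unlike the original, vanishes with the approximation error.

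## 1 Introduction

The kernel Support Vector Machine (Cortes and Vapnik, 1995) is costly on large samples because it works with an $n\times n$ matrix. The Nyström method (Williams and Seeger, 2001) approximates this matrix from $k$ landmark points. Zhang et al. (2012) train a linear SVM on a factor of the approximation, and call the method LLSVM.

Their main result, Theorem 1, compares the LLSVM weights with those obtained from the best rank-$k$ factor. The proof passes the approximation error through eigenvectors, eigenvalues, matrix square roots and finally the SVM, importing an inequality at each stage. It is the only proof of this bound that we know.

In this paper we estimate the two weight vectors separately. Scaling a solution towards zero shows that both lie in a certain ball. A single term of the bound already exceeds the squared diameter of that ball. This approach has three advantages. First, it is elementary, and does not even use duality. Second, it covers the offset and every choice of eigenvectors. Third, it identifies a missing factor of $n$ in the printed statement. Because that statement is false when read literally, what we prove is its correctly normalized form.

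Section 2 gives the two facts we need. Section 3 states the bound and a companion that measures the quality of the landmarks. Section 4 discusses earlier work, Section 5 gives the counterexample and equality cases, and Section 6 concludes. The two theorems are proved in the appendix.

## 2 Bounding the Weights of a Linearized SVM

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be training pairs with $y_i=\pm1$. Let $\kappa$ be a positive semi-definite kernel with feature map $\psi$ and $\kappa(\mathbf x,\mathbf x)\le\rho$. The kernel matrix $\mathbf K$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and we put $\lambda_{n+1}=0$. The SVM on a matrix $\mathbf M$ with $n$ rows is

$$\min_{\mathbf w,b}\ \tfrac12\|\mathbf w\|^2+C\sum_{i=1}^n\max\bigl(0,\,1-y_i((\mathbf M\mathbf w)_i+b)\bigr).\tag{1}$$

This convex quadratic program has a solution, and its $\mathbf w$ is unique. We write $C_0=nC$, so the second term is $C_0$ times the average loss.

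Choose $k$ training points as landmarks. Let $\mathbf K_{zz}=\mathbf U_z\mathbf\Lambda_z\mathbf U_z^\top$ be the eigendecomposition of their kernel matrix, and let $\mathbf K_{rz}$ be the kernel matrix between samples and landmarks. The optimal and the Nyström kernel maps are

$$\mathbf F=\mathbf U_{(k)}\mathbf\Lambda_{(k)}^{1/2},\qquad \widetilde{\mathbf F}=\mathbf K_{rz}\mathbf U_z\mathbf\Lambda_z^{-1/2},\tag{2}$$

where $\mathbf U_{(k)},\mathbf\Lambda_{(k)}$ hold the top $k$ eigenpairs of $\mathbf K$. We assume that $\lambda_k>0$ and that $\mathbf K_{zz}$ is invertible, since the bound below is otherwise undefined.

The feature vectors of the samples and landmarks span a finite-dimensional space, which we identify with $\mathbf R^p$. Stack them as the rows of $\mathbf\Psi$ and $\mathbf\Psi_z$, respectively.

**Proposition 1** *There are $\mathbf V,\mathbf W\in\mathbf R^{p\times k}$ with orthonormal columns such that $\mathbf F=\mathbf\Psi\mathbf V$ and $\widetilde{\mathbf F}=\mathbf\Psi\mathbf W$. In particular, $\|\mathbf F\|_2$ and $\|\widetilde{\mathbf F}\|_2$ are at most $\|\mathbf\Psi\|_2=\sqrt{\lambda_1}$.*

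**Proof 1** Take $\mathbf V=\mathbf\Psi^\top\mathbf U_{(k)}\mathbf\Lambda_{(k)}^{-1/2}$ and $\mathbf W=\mathbf\Psi_z^\top\mathbf U_z\mathbf\Lambda_z^{-1/2}$. The claims follow on substituting $\mathbf\Psi\mathbf\Psi^\top=\mathbf K$, $\mathbf\Psi_z\mathbf\Psi_z^\top=\mathbf K_{zz}$ and $\mathbf\Psi\mathbf\Psi_z^\top=\mathbf K_{rz}$. ∎

**Proposition 2** *The solution of (1) satisfies $\|\mathbf w\|\le C\sqrt n\,\|\mathbf M\|_2$.*

**Proof 2** Keep $b$ and replace $\mathbf w$ by $(1-t)\mathbf w$, where $0<t<1$. The first term of (1) falls by $(t-t^2/2)\|\mathbf w\|^2$. The hinge is 1-Lipschitz, so the second term rises by at most $tC\|\mathbf M\mathbf w\|_1$. By optimality the fall cannot exceed the rise. Dividing by $t$ and letting $t\to0$ gives

$$\|\mathbf w\|^2\le C\|\mathbf M\mathbf w\|_1\le C\sqrt n\,\|\mathbf M\|_2\|\mathbf w\|.\qquad∎$$

## 3 The Gap between the Two Solutions

Let $\mathcal E_f$ and $\mathcal E_2$ be the Frobenius and spectral norms of $\mathbf K-\widetilde{\mathbf F}\widetilde{\mathbf F}^\top$. Our theorems remain true if these are replaced by upper bounds. Put

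$$e_f=\Bigl(\sum_{i>k}\lambda_i^2\Bigr)^{1/2}+\mathcal E_f,\qquad e_2=\lambda_{k+1}+\mathcal E_2 .$$

As in the appendix of Zhang et al. (2012), the approximate eigenvalues are $\widetilde{\mathbf\Lambda}=\mathbf\Lambda_z=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_k)$, in descending order. Let $A$ be the $k\times k$ diagonal matrix with

$$A_{ii}=\max\Bigl(\frac1{\lambda_i}+\frac1{\tilde\lambda_i},\ \frac3{\tilde\lambda_i}-\frac1{\lambda_i}\Bigr).$$

Their bound, as a function of the regularization constant $c$, is

$$B(c)=2c^2\rho^{1/2}\Bigl[ke_f^{1/4}+\bigl(\lambda_1\operatorname{tr}A+ke_2\operatorname{tr}\widetilde{\mathbf\Lambda}^{-1}\bigr)\bigl(e_f^{1/4}+(\operatorname{tr}\mathbf\Lambda_{(k)}^2)^{1/4}\bigr)\Bigr].\tag{3}$$

**Theorem 1** *Let $\mathbf w$ and $\mathbf w'$ solve (1) on $\mathbf F$ and $\widetilde{\mathbf F}$, for any choice of eigenvectors in (2). Then*

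$$\|\mathbf w-\mathbf w'\|^2\ \le\ 4nC^2\lambda_1\ \le\ \frac nk\,B(C)\ =\ \frac{B(C_0)}{nk}.\tag{4}$$

*In particular, $\|\mathbf w-\mathbf w'\|^2\le B(C_0)$.*

The last assertion is the theorem of Zhang et al. in the normalization that their argument requires (Section 4.1). The appendix derives (4) from Propositions 1 and 2 by keeping one term of (3).

The conclusion does not depend on our conventions. One may use landmarks outside the sample, such as $k$-means centers. One may also take $\widetilde{\mathbf\Lambda}$ to be $(n/k)\mathbf\Lambda_z$, or the top $k$ eigenvalues of $\widetilde{\mathbf F}\widetilde{\mathbf F}^\top$ when these are positive. The first inequality in (4) is unaffected, and in every case $\tilde\lambda_i\le n\rho$. Hence $A_{ii}\ge 1/\lambda_1+1/(n\rho)\ge2/\sqrt{n\rho\lambda_1}$, and

$$B(C_0)\ \ge\ 2C_0^2\rho^{1/2}\lambda_1^{3/2}\operatorname{tr}A\ \ge\ k\sqrt n\cdot4nC^2\lambda_1\ \ge\ k\sqrt n\,\|\mathbf w-\mathbf w'\|^2 .$$

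### 3.1 A Bound that Vanishes with the Error

Theorem 1 also exposes a limitation of (3): it stays above a quantity that does not depend on the landmarks. This is unavoidable, because $\mathbf w$ and $\mathbf w'$ are coordinates in different bases. They can be opposite even when the approximation is exact (Section 5).

To see the effect of the landmarks, we compare $\mathbf u=\mathbf V\mathbf w$ and $\mathbf u'=\mathbf W\mathbf w'$ in feature space. These vectors represent the classifiers. For example, $\langle\mathbf u',\psi(\mathbf x)\rangle$ is the LLSVM score of $\mathbf x$ before the offset is added. The next result is not needed for Theorem 1.

**Theorem 2** *Let $\mathbf u^*$ solve (1) on $\mathbf\Psi$, which is the exact kernel SVM. For landmarks inside or outside the sample,*

$$\|\mathbf u-\mathbf u^*\|^2\le nC^2\lambda_{k+1},\qquad\|\mathbf u'-\mathbf u^*\|^2\le nC^2\mathcal E_2 .\tag{5}$$

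*Moreover, there is an orthogonal matrix $\mathbf Q$, independent of the labels and of $C$, such that*

$$\|\mathbf w-\mathbf Q\mathbf w'\|^2\le2\|\mathbf u-\mathbf u'\|^2\le4nC^2e_2 .\tag{6}$$

The vector $\mathbf Q\mathbf w'$ solves (1) on $\widetilde{\mathbf F}\mathbf Q^\top$, another factor of the same Nyström matrix. So once the bases are aligned, the squared gap is at most linear in the spectral error. This supports the advice of Zhang et al. to choose landmarks that approximate $\mathbf K$ well.

## 4 Connections with Earlier Work

### 4.1 Perturbation Bounds

Zhang et al. (2012) use four outside results:

- an eigenvector estimate of Zhang and Kwok (2006);
- the Hoffman–Wielandt inequality;
- a lemma on matrix square roots from Cortes et al. (2010);
- an SVM stability inequality from the same paper.

Our proof of Theorem 1 needs no substitute for any of them, since it never compares $\mathbf F$ with $\widetilde{\mathbf F}$.

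The normalization issue enters at the last step. Cortes et al. work with the averaged loss; see also Sutherland and Schneider (2015, Section 3.2). Equation (26) of Zhang et al. bounds a sum of row norms by a Frobenius norm. That is valid for the average of the row norms, but not in general for their sum. Jiang and Li (2020) give a bound of similar shape for the squared hinge loss, and state it with $C_0$. The journal version of LLSVM (Lan et al., 2019) studies the same gap. We have not checked its formulation, and our correction concerns the 2012 text.

### 4.2 Subspace Methods

Both propositions are standard. Proposition 2 also follows from the box constraint in the SVM dual. The view of Nyström learning as learning in a subspace, which underlies Proposition 1, appears in Yang et al. (2012) and Jin et al. (2013). Li et al. (2020) develop it for LLSVM and use it for error analysis. Our contribution is the observation that these facts already give (3), together with the necessary correction in $n$.

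We claim no priority for the method of Theorem 2. Adding two optimality inequalities is the stability argument of Bousquet and Elisseeff (2002). Tayal et al. (2018) analyze projected feature maps for ranking. Jin et al. and Li et al. identify the spectral error with a squared projection residual. As we recall, the analyses of Yang et al. and Jin et al. also bound the gap in objective value by the spectral error, using duality. With strong convexity, such a bound gives an estimate of the form (5).

## 5 Examples

Both examples use $k=1$ and the linear kernel on the unit disc, so $\rho=1$. The data are invariant under $(\mathbf x,y)\mapsto(-\mathbf x,-y)$, so by convexity $b=0$ is optimal. Suppose a one-column map has $y_iM_i=s$ on $m$ samples and is zero on the rest. Up to a constant, (1) is then $\frac12w^2+Cm\max(0,1-sw)$, and therefore

$$w=Cms\quad\text{whenever }Cms^2\le1.\tag{7}$$

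**The summed-loss statement fails.** Let $m\ge4$ be even, $n=m+2$ and $C=1/4$. Take $m$ samples $y_i(2/\sqrt m,0)$, half with each label, and two samples $\pm(0,1)$ with labels $\pm1$. Let the landmark be $(0,1)$.

Up to sign, $\mathbf F$ is the first coordinate of the data and $\widetilde{\mathbf F}$ is the second. Thus

$$\lambda_1=4,\quad\lambda_2=2,\quad\tilde\lambda_1=1,\quad A_{11}=\tfrac{11}4,\quad\mathcal E_f=\mathcal E_2=4,\quad e_f=e_2=6 .$$

For every $m$,

$$B(C)=\tfrac18\bigl[6^{1/4}+17(6^{1/4}+2)\bigr]<8 .$$

By (7), $|w|=\sqrt m/2$ and $|w'|=1/2$. Whatever signs are chosen,

$$|w-w'|^2\ge(\sqrt m-1)^2/4 .$$

At $m=64$ this is $12.25$, so $\|\mathbf w-\mathbf w'\|^2\le B(C)$ is false. The squared gap grows linearly in $n$ while $B(C)$ stays fixed. Hence no kernel-dependent constant repairs the statement, and for $k=1$ the factor $n/k$ in (4) has the right order. The other conventions of Section 3 give $\tilde\lambda_1=n$ or $2$, which only decreases $B(C)$.

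**Equality cases.** Take $\mathbf x_i=y_i(1,0)$ with balanced labels, $C=1/n$, and the landmark $(\cos\theta,\sin\theta)$. Choose signs so that $\mathbf F=\mathbf y$ and $\widetilde{\mathbf F}=\mathbf y\cos\theta$. Then $\lambda_1=n$ and $\mathcal E_2=n\sin^2\theta$, and (7) gives $w=1$ and $w'=\cos\theta$.

At $\theta=\pi$ the landmark is a training point and the approximation is exact. Yet $|w-w'|^2=4=4nC^2\lambda_1$, so the first inequality of (4) is attained. For every $\theta$ we have $\mathbf u^*=(1,0)$ and $\|\mathbf u'-\mathbf u^*\|^2=\sin^2\theta=nC^2\mathcal E_2$, so the second inequality of (5) is attained.

## 6 Conclusion and Future Work

Correctly normalized, the LLSVM bound follows from the sizes of the two weight vectors alone. The effect of the Nyström error appears when the solutions are compared in feature space or in aligned bases. Our estimates concern the weights and treat the labels in the worst case. Bounds for the offset, and bounds that exploit favorable labels, are natural next steps.

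## Appendix

**Proof 3 (Theorem 1)** By Propositions 1 and 2, both $\|\mathbf w\|$ and $\|\mathbf w'\|$ are at most $C\sqrt{n\lambda_1}$. This gives the first inequality of (4).

A diagonal entry of $\mathbf K$ is at most $\rho$ and at most $\lambda_1$, so $\sum_i\tilde\lambda_i=\operatorname{tr}\mathbf K_{zz}\le k\sqrt{\rho\lambda_1}$. The maximum of two numbers is at least their mean, so $A_{ii}\ge2/\tilde\lambda_i$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}A\ \ge\ \frac{2k^2}{\sum_i\tilde\lambda_i}\ \ge\ \frac{2k}{\sqrt{\rho\lambda_1}} .$$

Drop from (3) the nonnegative terms containing $e_f$ or $e_2$, and use $(\operatorname{tr}\mathbf\Lambda_{(k)}^2)^{1/4}\ge\lambda_1^{1/2}$. This leaves

$$B(C)\ \ge\ 2C^2\rho^{1/2}\lambda_1^{3/2}\operatorname{tr}A\ \ge\ 4kC^2\lambda_1,$$

which is the second inequality. Finally, $B(C_0)=n^2B(C)$. ∎

**Proof 4 (Theorem 2)** Let $R(\mathbf v,b)$ be the second term of (1) for $\mathbf M=\mathbf\Psi$. Suppose $(\mathbf v_0,b_0)$ minimizes $\frac12\|\mathbf v\|^2+R(\mathbf v,b)$ with $\mathbf v$ restricted to a subspace, and let $(\mathbf v_1,b_1)$ be feasible. Move a fraction $t$ of the way towards $(\mathbf v_1,b_1)$, use the convexity of $R$, divide by $t$ and let $t\to0$. This gives

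$$\langle\mathbf v_0,\mathbf v_0-\mathbf v_1\rangle\le R(\mathbf v_1,b_1)-R(\mathbf v_0,b_0).\tag{8}$$

Let $\mathbf P$ be an orthogonal projector. Let $(\mathbf v,b)$ be optimal over its range, and let $(\mathbf u^*,b^*)$ be optimal over $\mathbf R^p$. Apply (8) to $(\mathbf u^*,b^*)$ with competitor $(\mathbf v,b)$, and to $(\mathbf v,b)$ with competitor $(\mathbf P\mathbf u^*,b^*)$. Since $\langle\mathbf v,\mathbf P\mathbf u^*\rangle=\langle\mathbf v,\mathbf u^*\rangle$, adding the two inequalities yields

$$\|\mathbf u^*-\mathbf v\|^2\le R(\mathbf P\mathbf u^*,b^*)-R(\mathbf u^*,b^*)\le C\sqrt n\,\|\mathbf\Psi(\mathbf I-\mathbf P)\mathbf u^*\| .$$

Now $(\mathbf I-\mathbf P)\mathbf u^*=(\mathbf I-\mathbf P)(\mathbf u^*-\mathbf v)$, so $\|\mathbf u^*-\mathbf v\|\le C\sqrt n\,\|\mathbf\Psi(\mathbf I-\mathbf P)\|_2$. Squaring,

$$\|\mathbf u^*-\mathbf v\|^2\le nC^2\,\|\mathbf K-\mathbf\Psi\mathbf P\mathbf\Psi^\top\|_2 .$$

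By Proposition 1, the choice $\mathbf P=\mathbf V\mathbf V^\top$ gives $\mathbf v=\mathbf u$ and $\mathbf\Psi\mathbf P\mathbf\Psi^\top=\mathbf F\mathbf F^\top$. The choice $\mathbf P=\mathbf W\mathbf W^\top$ gives $\mathbf v=\mathbf u'$ and $\mathbf\Psi\mathbf P\mathbf\Psi^\top=\widetilde{\mathbf F}\widetilde{\mathbf F}^\top$. This proves (5), and hence

$$\|\mathbf u-\mathbf u'\|^2\le2\|\mathbf u-\mathbf u^*\|^2+2\|\mathbf u'-\mathbf u^*\|^2\le2nC^2e_2 .$$

For the first inequality of (6), take a polar decomposition $\mathbf V^\top\mathbf W=\mathbf S\mathbf Q$, with $\mathbf Q$ orthogonal and $\mathbf S$ symmetric positive semi-definite. Then $\mathbf S\preceq\mathbf I$, because $\|\mathbf V^\top\mathbf W\|_2\le1$. With $\mathbf d_\pm=\mathbf w\pm\mathbf Q\mathbf w'$, expanding both sides shows that

$$2\|\mathbf u-\mathbf u'\|^2=\mathbf d_-^\top(\mathbf I+\mathbf S)\mathbf d_-+\mathbf d_+^\top(\mathbf I-\mathbf S)\mathbf d_+ .$$

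The right side is at least $\|\mathbf d_-\|^2$. ∎
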